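# The optimal breakdown point of a system of functional principal components with symmetric exchangeable scores

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how much contamination the whole system of principal components of a process in $L^2$ can withstand, when there are infinitely many components and the scores are sign-symmetric and exchangeable. Error is measured by the root sum of squared sines of the angles between the true components and the nearest estimated ones, so order is ignored. Breakdown means that the asymptotic error is unbounded. Let $\theta$ be the probability that the directing distribution of the scores is not Normal. If the ratios of consecutive eigenvalues have lower limit one, the highest attainable breakdown point is exactly $\theta/(1+\theta)$. Otherwise it is $1/2$, provided the process has no atom at its centre. A single estimator attains the optimum under every such model. For $\theta>0$ its total bias is of the order of the contamination proportion, with a constant that does not involve the eigenvalues. For $\theta=0$, the elliptical case, no estimator has such a bound. Neither moments nor densities are assumed. The estimator is a theoretical construction, and we give no practical algorithm for it.

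*Some key words*: Breakdown point; de Finetti's theorem; Eigenvalue spacing; Elliptical process; Maximum bias; Total variation.

## 1. INTRODUCTION

Robustness guarantees for functional principal components weaken as the eigenvalues approach one another. Gervini (2008) studied the spherical components of Locantore et al. (1999) in a finite-rank model with symmetric and exchangeable scores. He showed that their breakdown points tend to zero, and their gross-error sensitivities to infinity, as the spacings shrink. The eigenvalues of an infinite-dimensional process accumulate at zero, and under polynomial decay even their ratios tend to one. It is therefore important to know whether the dependence on spacings is a defect of particular estimators or a feature of the problem.

Later work includes the projection-pursuit estimators of Bali et al. (2011), the minimax rates of Chen et al. (2018) for Normal and elliptical models, and the subspace breakdown points of Han et al. (2025). Elliptical distributions are the usual benchmark in this literature, but they form only a small part of Gervini's model.

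Independent component analysis suggests that the rest of the model may behave differently, since independent non-Normal scores identify their axes even when variances are tied (Comon, 1994). In finite dimensions and under moment conditions, Kothari & Steurer (2017) bounded the effect of outliers on each axis separately, and Auddy & Yuan (2023) found the minimax rates without outliers. The closest result known to us is that of Jia et al. (2023). For affine images of the uniform distribution on a cube, they bound the sum of the errors of all the axes by a multiple of the contamination proportion, and do so with a polynomial-time algorithm. Their argument uses the boundary of the cube. In infinite dimensions, equivalence of measures was characterized by Kakutani (1948) for products in a common coordinate system and by Feldman (1958) and Hájek (1958) for Gaussian laws; Shimomura (1977) studied linear transformations of quasi-invariant measures.

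In this article we settle the question for the infinite-rank version of Gervini's model, treating the components as an unordered system. We find the optimal breakdown point for every score distribution and every eigenvalue sequence, and we construct one estimator that always attains it. By the same criterion, the spherical components always have breakdown point zero. We also show that a bias bound free of the eigenvalues exists, for small contamination, if and only if the process is not elliptical. All proofs are in the Appendix.

## 2. THE MODEL AND THE MEASURE OF ERROR

Let $L^2=L^2(T)$ for an interval $T$. The central distribution $P_0$ is the law of

$$
X=\mu+\sum_{k=1}^\infty \lambda_k^{1/2}Z_k\phi_k,\qquad \lambda_1\ge\lambda_2\ge\cdots>0, \tag{1}
$$

where $\Phi=(\phi_k)$ is an orthonormal sequence, not necessarily complete. The law of $Z=(Z_k)$ is invariant under permutations and sign changes of the coordinates, $\mathrm{pr}(Z_1\ne0)>0$, and $\sum\lambda_kZ_k^2<\infty$ almost surely. Tied eigenvalues are allowed.

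By de Finetti's theorem, the $Z_k$ are independent with common law $G$, conditionally on a random directing distribution $G$. This distribution is almost surely symmetric, as one sees by changing the signs of the even coordinates. Define

$$
\theta=\mathrm{pr}(G\text{ is not Normal}),\qquad \theta_+=\mathrm{pr}(G\ne\delta_0)=\mathrm{pr}(X\neq\mu),
$$

where the point mass $\delta_0$ counts as Normal. Thus $\theta\le\theta_+$, and $\theta_+=1$ in the usual examples. An infinite sequence is spherical exactly when it is a scale mixture of independent standard Normal sequences (Kingman, 1972), so $\theta=0$ describes the elliptical models. We call the eigenvalues *crowded* if $\liminf_k\lambda_k/\lambda_{k+1}=1$, and *separated* otherwise.

For an orthonormal sequence $\Psi=(\psi_l)$ and $q\le\infty$, let

$$
L_q^2(\Phi,\Psi)=\sum_{k=1}^q\Big(1-\max_l\langle\phi_k,\psi_l\rangle^2\Big).
$$

Each term is the squared sine of the angle between $\phi_k$ and the nearest axis of $\Psi$. At most $L_q^2/\sin^2\alpha$ of the first $q$ components can be missed by an angle of $\alpha$ or more. Components that are missed by less than $\pi/4$ have distinct nearest axes.

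Let $\mathcal N_\varepsilon(P_0)$ be the set of laws $(1-\varepsilon)P_0+\varepsilon H$, with $H$ an arbitrary probability on $L^2$. An estimator is a sequence of orthonormal systems $\hat\Phi_n$, each computed from a random sample of size $n$. Its maximum bias $B(\varepsilon)$ and breakdown point $\varepsilon^*$ are defined by

$$
B^2(\varepsilon)=\sup_{\mu,\Phi}\ \sup_{P\in\mathcal N_\varepsilon(P_0)}\ \sup_{q<\infty}\ \limsup_{n\to\infty}E_P\{L_q^2(\Phi,\hat\Phi_n)\},\qquad \varepsilon^*=\inf\{\varepsilon:B(\varepsilon)=\infty\}.
$$

Both depend on the eigenvalues and on the law of $Z$. The supremum over $\mu$ and $\Phi$ takes the place of an equivariance requirement.

This criterion differs from that of Gervini (2008), under which a transposition of two components is already a breakdown. Here the question is whether the components themselves survive. Their order is considered in § 5.

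## 3. THE LEAST-CONTAMINATION ESTIMATOR

We fit the model that requires the smallest proportion of outliers. Let $\mathcal M$ be the class of laws (1), normalized so that $\lambda_1=1$ and enlarged to allow $Z=0$ and zero eigenvalues after the first. Fix continuous functions $g_i:L^2\to[-1,1]$ that determine weak convergence, and put

$$
d(P,P')=\sum_{i\ge1}2^{-i}\Big|\int g_i\,dP-\int g_i\,dP'\Big|.
$$

With $P_n$ the empirical measure, choose $(\hat e_n,\hat Q_n,\hat H_n)$ to minimize, to within $1/n$,

$$
e+(\log n)\,d\{P_n,(1-e)Q+eH\} \tag{2}
$$

over $e\in[0,1]$, $Q\in\mathcal M$ and probabilities $H$. The *least-contamination estimator* consists of the components $\hat\Phi_n=(\hat\phi_{n,l})$ and eigenvalues $\hat\lambda_{n,l}$ of $\hat Q_n$. To make the choice measurable, fix a countable weakly dense set of triples, with a representation (1) for each $Q$, and take the first triple that is within $1/n$ of the infimum.

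Criterion (2) is a penalized form of the mixture index of fit of Rudas et al. (1994), and its use follows the minimum distance principle of Donoho & Liu (1988). It requires no knowledge of the centre, the eigenvalues, the score distribution or $\varepsilon$.

## 4. THE OPTIMAL BREAKDOWN POINT

Our main result covers every model of the form (1).

THEOREM 1. *Under model* (1), *the largest breakdown point of any estimator is*

$$
\varepsilon^*_{\rm opt}=
\begin{cases}
\theta/(1+\theta), & \text{if the eigenvalues are crowded},\\
\theta_+/(1+\theta_+), & \text{if they are separated}.
\end{cases}
$$

*The least-contamination estimator attains this value. For $\varepsilon<\theta/(1+\theta)$, its maximum bias is bounded by a number that depends only on $\varepsilon$ and the law of $Z$.*

The formula has a simple interpretation. A curve has infinitely many scores, so it reveals its own directing distribution. Curves with a non-Normal $G$ fix the system $\Phi$ up to a square-summable error. Curves with a nondegenerate Normal $G$ do so only when the eigenvalues are separated. In the crowded case the informative curves thus have mass $(1-\varepsilon)\theta$, and breakdown occurs when the outliers outweigh them.

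The spherical components are the eigenfunctions of the spatial sign covariance operator $E(S\otimes S)$, where $S$ is the curve centred at its spatial median and scaled to unit norm, with $0/0=0$. They break down even in the most favourable models.

PROPOSITION 1. *Under model* (1), *for every $\varepsilon\in(0,1)$ there is a $P\in\mathcal N_\varepsilon(P_0)$ such that $L_\infty(\Phi,\Psi)=\infty$ for every orthonormal system $\Psi$ of spherical principal components of $P$.*

## 5. MAXIMUM BIAS UNDER SMALL CONTAMINATION

The next theorem bounds the combined error of all the components and also controls the eigenvalue ratios. Let $l_n(k)$ be the first index $l$ that maximizes $|\langle\phi_k,\hat\phi_{n,l}\rangle|$.

THEOREM 2. *Assume model* (1) *with $\theta>0$. There are $\varepsilon_0>0$ and $C_Z<\infty$, depending only on the law of $Z$, such that the least-contamination estimator has the following properties for $0\le\varepsilon\le\varepsilon_0$.*

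(i) $B(\varepsilon)\le C_Z\,\varepsilon$.

(ii) *Under any $P\in\mathcal N_\varepsilon(P_0)$, almost surely, for all $j$ and $k$,*

$$
\limsup_{n\to\infty}\bigg|\log\frac{\hat\lambda_{n,l_n(j)}}{\hat\lambda_{n,l_n(k)}}-\log\frac{\lambda_j}{\lambda_k}\bigg|\le C_Z\,\varepsilon .
$$

At $\varepsilon=0$, part (i) gives consistency even when eigenvalues are tied. By part (ii), two components can be asymptotically transposed only if their eigenvalues agree to within a factor $\exp(C_Z\varepsilon)$.

The condition $\theta>0$ is necessary. If $\theta=0$ and the eigenvalues are crowded, Theorem 1 gives $B(\varepsilon)=\infty$ for every estimator and every $\varepsilon>0$. The order of the bound in (i) cannot be improved in general.

PROPOSITION 2. *In model* (1), *let the scores be independent, with $E|Z_1|<\infty$ and a continuously differentiable density whose derivative is integrable. Then every estimator has $B(\varepsilon)\ge c\varepsilon$ for all small $\varepsilon$, where $c>0$ depends only on the density and on $\lambda_1/\lambda_2$.*

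## 6. THE DISTANCE BETWEEN TWO MODELS

The upper bounds on the bias come from an inequality between two processes. Write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$.

THEOREM 3. *Let $P_0$ be given by* (1). *Let $Q$ be another law of that form, with components $\Psi$, eigenvalues $\lambda'_l$, and arbitrary centre and score distribution. Suppose that $\mathrm{TV}(P_0,Q)\le\delta$. Below, $Z$, $\theta$ and $\theta_+$ refer to $P_0$.*

(i) *If $\delta<\theta$, then $L_\infty(\Phi,\Psi)$ is bounded by a number depending only on $\delta$ and the law of $Z$.*

(ii) *If the $\lambda_k$ are separated and $\delta<\theta_+$, then $L_\infty(\Phi,\Psi)$ is bounded by a number depending only on $\delta$, the law of $Z$ and the $\lambda_k$.*

(iii) *If $\theta>0$, there are $\delta_Z>0$ and $C_Z'$, depending only on the law of $Z$, such that for $\delta\le\delta_Z$*

$$
L_\infty(\Phi,\Psi)\le C'_Z\delta,\qquad \sup_{j,k}\bigg|\log\frac{\lambda'_{l(j)}}{\lambda'_{l(k)}}-\log\frac{\lambda_j}{\lambda_k}\bigg|\le C'_Z\delta,
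$$

*where $\psi_{l(k)}$ is the axis nearest to $\phi_k$.*

The proof has four steps. First, if the two models overlap, their de Finetti decompositions must be aligned on the common part, and this reduces the problem to two product measures. Secondly, exchanging parts of two independent curves removes $Q$ from the problem and leaves an approximate symmetry of a pair of curves from the first product measure. Thirdly, each component that this symmetry displaces yields a test statistic, through the characterization of the Normal law by Kac (1939) and Bernstein (1941). These statistics satisfy a Bessel inequality, so the displacements are square-summable. Finally, iterating the symmetry improves the resulting bound from order $\delta^{1/2}$ to order $\delta$.

## 7. EXAMPLES AND SCOPE

Table 1 evaluates Theorem 1 for the score distributions mentioned by Gervini (2008) and for a mixed population. The multivariate $t$ and independent $t$ models have identical marginal distributions, and identical covariance functions when these exist. Under polynomial decay their optimal breakdown points are nevertheless $0$ and $1/2$. Brownian motion has Normal scores and crowded eigenvalues, so its optimal breakdown point is zero.

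| Scores | $\theta$ | $\lambda_k=k^{-r}$ | $\lambda_k=2^{-k}$ |
|---|---|---|---|
| Independent Normal | 0 | 0 | 1/2 |
| Multivariate $t$ | 0 | 0 | 1/2 |
| Independent $t$ | 1 | 1/2 | 1/2 |
| Independent uniform | 1 | 1/2 | 1/2 |
| Equal mixture of independent Normal and independent Laplace sequences | 1/2 | 1/3 | 1/2 |

Table 1: Optimal breakdown points. The exponent $r$ is any value for which the series (1) converges.

The results concern the asymptotic bias for fully observed curves, and we give no rate of convergence in $n$. The constants have not been optimized, and they grow as the directing distributions approach normality. The first step of the proof uses infinite rank, so general exchangeable scores in a finite-rank model are not covered.

## APPENDIX

### *Technical details*

*Notation.* Put $\tau_k=\lambda_k^{1/2}$, let $V$ be the closed span of $\Phi$, and let $\Pi_W$ denote the projection on a closed subspace $W$. Write the de Finetti decompositions of the models in Theorem 3 as

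$$
P_0=\int P_G\,\nu(dG),\qquad Q=\int Q_F\,\nu'(dF).
$$

The measures $P\wedge P'$ and $P\vee P'$ have masses $1-\mathrm{TV}(P,P')$ and $1+\mathrm{TV}(P,P')$. A reflection is a self-adjoint orthogonal operator, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants.

For a symmetric law $G$ with characteristic function $f$, let $h$ be the largest $t\le1$ such that $f^2\ge15/16$ on $[0,t]$. Let $D$ be the difference of two independent variables with law $G$. Define the Borel functions

$$
\gamma(G)=\sup_{a\in\mathbb R,\ |t|\le h/2}|f(a+t)f(a-t)-f(a)^2f(t)^2|,
$$

$$
\kappa(G)=\max_xG(\{x\}),\qquad \beta(G)=E\{D^2/(1+D^2)^2\}.
$$

Clearly $\gamma\le2$, and $\kappa<1$ and $\beta>0$ unless $G=\delta_0$.

Moreover, $\gamma(G)>0$ unless $G$ is Normal. Indeed, if $\gamma(G)=0$, taking $a=t$ and iterating gives $f(t)=f(2^{-i}t)^{4^i}$ for $|t|\le h$ and all $i$. Then $1-f(2^{-i}h)=O(4^{-i})$, so $G$ has a finite variance $v$ by Fatou's lemma. Hence $f(t)=\exp(-vt^2/2)$ near zero, which determines $G$.

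LEMMA A1. *Let $\mathrm{TV}(P_0,Q)\le\delta$, and let $\mathcal S$ be a Borel set of laws with $w=\nu(\mathcal S)>\delta$. Then there are $G\in\mathcal S$ and $F$ such that*

$$
1-\mathrm{TV}(P_G,Q_F)\ge (w-\delta)/(w+\delta).
$$

*Proof. Step 1.* Put $z_k(x)=\langle x-\mu,\phi_k\rangle/\tau_k$. For $v$ in $W_r=\mathrm{span}(\psi_1,\ldots,\psi_r)$, put $v_k=\langle v,\phi_k\rangle/\tau_k$. Let $\Omega$ be the set of $x$ for which the empirical distribution of $z_1(x),\ldots,z_n(x)$ converges weakly to a symmetric law $\Gamma_x$ and, for every $r$,

$$
\sup_{v,t}\Big|\frac1n\sum_{k\le n}\big[1\{z_k(x)+v_k\le t\}-\Gamma_x(-\infty,t-v_k]\big]\Big|\to0. \tag{A1}
$$

Here $t$ is real and $v$ ranges over a fixed countable dense subset of $W_r$, so $\Omega$ is Borel.

The indicators in (A1) are those of half-spaces of $\mathbb R^{r+1}$, evaluated at the points $(z_k,\langle\psi_1,\phi_k\rangle/\tau_k,\ldots,\langle\psi_r,\phi_k\rangle/\tau_k)$. These points are independent under $P_G$. The uniform strong law for a Vapnik–Chervonenkis class holds for independent observations that need not be identically distributed (Pollard, 1990, § 8). Thus $P_G(x\in\Omega,\ \Gamma_x=G)=1$.

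We claim that $\Gamma_x=\Gamma_{x+v}$ whenever $x,x+v\in\Omega$ and $v\in W_r$. If $g$ is smooth with compact support, integrating (A1) against $g'$ gives

$$
\frac1n\sum_{k\le n}\Big[g\{z_k(x)+v_k\}-\int g(z+v_k)\,\Gamma_x(dz)\Big]\to0 .
$$

The convergence is uniform on the dense subset, and hence on $W_r$ by continuity. If $M_n$ is the empirical distribution of $v_1,\ldots,v_n$, it follows that $\Gamma_x*M_n\to\Gamma_{x+v}$ weakly. The characteristic function of $\Gamma_{x+v}$ is therefore bounded in modulus by that of $\Gamma_x$. Interchanging the two points shows that the moduli are equal. Both functions are real, so they coincide near zero. The characteristic function of $M_n$ then tends to one near zero, so $M_n\to\delta_0$, and the claim follows.

*Step 2.* The map $\Gamma$ is $Q_F$-almost surely constant on $\Omega$. Otherwise there would be sets $A_1,A_2\subset\Omega$ of positive $Q_F$-measure on which $\Gamma$ has disjoint ranges. Condition on the $\Psi$-scores with index above $r$. By reverse martingale convergence and Kolmogorov's zero–one law, the conditional probabilities of $A_1$ and $A_2$ converge almost surely to their positive probabilities as $r\to\infty$. So for some $r$ there are $x_1\in A_1$ and $x_2\in A_2$ with $x_1-x_2\in W_r$, contradicting Step 1.

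Define $\Omega'$ and $\Gamma'$ in the same way with the two models interchanged. Then $\Gamma'$ is $P_G$-almost surely constant on $\Omega'$.

*Step 3.* Let $M=P_0\wedge Q$. It has densities $u\le1$ with respect to $P_0$ and $u'\le1$ with respect to $Q$, which may be taken to vanish outside $\Omega\cap\Omega'$. Put $a(G)=\int u\,dP_G$ and $b(F)=\int u'\,dQ_F$. Under $M$, the conditional law given $\Gamma=G$ is $uP_G/a(G)$, and that given $\Gamma'=F$ is $u'Q_F/b(F)$.

By Step 2, each of $\Gamma$ and $\Gamma'$ is conditionally constant given the other. They therefore generate the same $\sigma$-field up to $M$-null sets. For $M$-almost every $x$, the two conditional laws thus agree at $G=\Gamma_x$ and $F=\Gamma'_x$, and consequently

$$
1-\mathrm{TV}(P_G,Q_F)\ge\min\{a(G),b(F)\}.
$$

Regard $a$ and $b$ as functions of $x$, and let $A=\{\Gamma\in\mathcal S\}$. Then

$$
M(A)\ge w-\delta,\qquad \int_Aa^{-1}dM\le w,\qquad \int(b^{-1}-1)\,dM\le\delta .
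$$

Since $1/\min(a,b)\le a^{-1}+b^{-1}-1$ and $b\le 1$, the $M$-average of $1/\min(a,b)$ over $A$ is at most $(w+\delta)/(w-\delta)$. This proves the lemma. □

*Exchanging parts of two curves.* Fix $G$. For an orthogonal operator $O$, let $S_O$ be the map on pairs $(x,x')$ that preserves $x+x'$ and replaces $x-x'$ by $O(x-x')$. Define

$$
\Delta(O)=\mathrm{TV}\{P_G\otimes P_G,\ S_O(P_G\otimes P_G)\}.
$$

Since $S_{O_1O_2}=S_{O_1}S_{O_2}$, we have $\Delta(O_1O_2)\le\Delta(O_1)+\Delta(O_2)$. If $J\phi_k=\pm\phi_k$ for every $k$, then $S_J$ merely exchanges some scores of the two curves, so $\Delta(J)=0$. For a reflection $R$, put

$$
r_k=\langle R\phi_k,\phi_k\rangle,\qquad s_k=(1-r_k^2)^{1/2},\qquad s(R)^2=\sum_ks_k^2 .
$$

LEMMA A2. (i) *Let $A$ be a closed affine subspace with normal space $N$, and let $r\le\infty$ be the rank of $\Pi_V\Pi_N$. Then $P_G(A)\le\kappa(G)^r$, with $0^0=1$.*

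(ii) *If $1-\mathrm{TV}(P_G,Q_F)\ge\eta>0$ and $\kappa(G)\le\kappa_0$, where $0<\kappa_0<1$, then*

$$
L_\infty^2(\Phi,\Psi)\le\sup\{s(R)^2: R\text{ a reflection},\ \Delta(R)\le1-\eta^4\}+\lfloor\log\eta/\log\kappa_0\rfloor .
$$

*Proof.* (i) For finite $j\le r$, choose $j$ vectors of $N$ whose projections on $V$ are linearly independent. Their matrix of coefficients in $\Phi$ has an invertible $j\times j$ submatrix. Given all the other scores, the event $X\in A$ determines the corresponding $j$ scores, so its probability is at most $\kappa(G)^j$.

(ii) Let $N$ be the orthogonal complement of $\Psi$, and complete $\Psi$ to a basis by adding vectors of $N$. Let $R=2\Pi-I$ be any reflection that is diagonal in this basis. Under $Q_F$ the parts $y=\Pi x$ and $z=x-\Pi x$ are independent, and $S_R$ exchanges $z$ with $z'$.

Let $u(y,z)\le1$ be the density of $M=P_G\wedge Q_F$ with respect to $Q_F$. With respect to $Q_F\otimes Q_F$, the measures $M\otimes M$ and $S_R(M\otimes M)$ have densities $u(y,z)u(y',z')$ and $u(y,z')u(y',z)$. Their minimum is at least their product. The standard double application of the Cauchy–Schwarz inequality gives

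$$
1-\Delta(R)\ge E_{y,y'}\big([E_z\{u(y,z)u(y',z)\}]^2\big)\ge\big(E_z[\{E_yu(y,z)\}^2]\big)^2\ge(Eu)^4\ge\eta^4 .
$$

Now give $R$ independent uniform random signs. Then $E(r_k^2)$ is the sum of the fourth powers of the coefficients of $\phi_k$ in the completed basis. This is at most the largest squared coefficient, so

$$
E(r_k^2)\le\max_l\langle\phi_k,\psi_l\rangle^2+\|\Pi_N\phi_k\|^2 .
$$

Summing over $k$ gives $L_\infty^2\le E\{s(R)^2\}+r$, where $r$ is the rank of $\Pi_V\Pi_N$. The law $Q_F$ is concentrated on an affine subspace with normal space $N$, so $\eta\le\kappa_0^r$ by (i). □

LEMMA A3. *For every reflection $R$ with $m=1-\Delta(R)>0$, and every non-Normal $G$,*

$$
\gamma(G)^2s(R)^2\le C(1-m)/m^4 .
$$

*Proof.* The map $S_R$ commutes with a common translation of both curves, so we may take $\mu=0$. Let $\mathbb P=P_G\otimes P_G$ and $\mathbb M=\mathbb P\wedge S_R\mathbb P$. The measure $\mathbb M$ has mass $m$. It is invariant under the involution $S_R$ and under interchange of the two curves. Expectations and norms below refer to $\mathbb P$, under which the pairs $\xi_j=(Z_j,Z'_j)$ are independent.

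*Step 1: one component.* Fix $k$ with $s_k>0$. Write $R\phi_k=r_k\phi_k+s_kv_k$, where $v_k$ is a unit vector orthogonal to $\phi_k$. Then $Rv_k=s_k\phi_k-r_kv_k$. Put

$$
U_k=\langle x+x',\phi_k\rangle/\tau_k,\qquad D_k=\langle x-x',\phi_k\rangle/\tau_k,\qquad Y_k=\langle x-x',v_k\rangle/\tau_k .
$$

The map $S_R$ sends $(U_k,D_k,Y_k)$ to $(U_k,\ r_kD_k+s_kY_k,\ s_kD_k-r_kY_k)$. Define

$$
K(a,b)=E(e^{iaU_k+ibD_k})=f(a+b)f(a-b),\qquad \chi(c)=\frac1m\int e^{icY_k}d\mathbb M .
$$

The function $\chi$ is real and even. Let $\rho_k>0$ be the largest $t\le h$ such that $\chi\ge1/2$ on $[0,t]$, and set

$$
T_k(a,b,c)=\{e^{iaU_k+ibD_k}-K(a,b)\}e^{icY_k},\qquad e_k=\sup_{a,b\in\mathbb R,\ |c|\le\rho_k}\Big|\frac1m\int T_k(a,b,c)\,d\mathbb M\Big| .
$$

We show that

$$
\gamma(G)s_k\le128e_k. \tag{A2}
$$

On the disc $b^2+c^2\le\rho_k^2$, the joint characteristic function of $(U_k,D_k,Y_k)$ under $\mathbb M/m$ is within $e_k$ of $K(a,b)\chi(c)$. By invariance of $\mathbb M$, this product changes by at most $2e_k$ under the map $(b,c)\mapsto(r_kb+s_kc,\ s_kb-r_kc)$. The product is even in each of $b$ and $c$. It therefore also changes by at most $2e_k$ under a rotation of the disc through $\alpha=\arcsin s_k$.

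Let $\alpha'$ be the least multiple of $\alpha$ that is at least $\pi/6$. Then $\alpha'\le\pi/2$ and $\alpha'/\alpha\le2/s_k$. Rotation through $\alpha'$ thus changes the product by at most $\zeta=4e_k/s_k$. For $0\le t\le\rho_k$ this gives

$$
|K(0,t)-K(0,t\cos\alpha')\chi(t\sin\alpha')|\le\zeta, \tag{A3}
$$

$$
|K(a,0)\chi(t)-K(a,t\sin\alpha')\chi(t\cos\alpha')|\le\zeta. \tag{A4}
$$

Suppose first that $\rho_k<h$, so that $\chi(\rho_k)=1/2$. Taking $t=\rho_k/(2\sin\alpha')$ in (A3) gives $\chi(\rho_k/2)\ge15/16-\zeta$. A real characteristic function satisfies $1-\chi(2t)\le4\{1-\chi(t)\}$. Hence $1/2\le1/4+4\zeta$, and $\zeta\ge1/16\ge\gamma(G)/32$.

Suppose instead that $\rho_k=h$. Combining (A4) with its special case $a=0$, and using $\chi(t\cos\alpha')\ge1/2$, we obtain

$$
|K(a,t\sin\alpha')-K(a,0)K(0,t\sin\alpha')|\le4\zeta .
$$

The values $t\sin\alpha'$ cover $[0,h/2]$, so $\gamma(G)\le4\zeta$. In both cases (A2) holds.

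*Step 2: dependence on the other scores.* Let $T_k=T_k(a_k,b_k,c_k)$, for any choice of arguments with $|c_k|\le\rho_k$. Let $E_j$ denote integration over $\xi_j$, and put $\partial_j=I-E_j$. We show that

$$
\sum_j\|\partial_jT_k\|_2^2\le C/m^2. \tag{A5}
$$

The term $j=k$ is at most one. Almost surely $Y_k=\sum_{j\ne k}y_j$, where the $y_j=\tau_j\langle\phi_j,v_k\rangle (Z_j-Z_j')/\tau_k$ are independent. If $\tilde y_j$ is the difference of two independent copies of $y_j$, then

$$
\|\partial_jT_k\|_2^2\le1-|E(e^{ic_ky_j})|^2\le2E\{\min(1,\rho_k^2\tilde y_j^2)\}\qquad(j\ne k).
$$

Put $p_k=\sup_x\mathbb P(x\le\rho_kY_k\le x+1)$. The concentration inequality of Esseen (1968), given also in Petrov (1995, Ch. 2), states that

$$
p_k\le C\Big[\sum_{j\ne k}E\{\min(1,\rho_k^2\tilde y_j^2)\}\Big]^{-1/2}.
$$

It extends from finite sums to convergent series because adding an independent term cannot increase the concentration function.

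To bound $p_k$ from below, use $F_0(y)=\int_{-1}^1(1-|t|)\cos(ty)\,dt$, which satisfies $0\le F_0(y)\le\min(1,4/y^2)$. Dividing the line into unit intervals gives

$$
Cp_k\ge E\{F_0(\rho_kY_k)\}\ge\int F_0(\rho_kY_k)\,d\mathbb M=m\int_{-1}^1(1-|t|)\chi(\rho_kt)\,dt\ge m/2 .
$$

The last three displays prove (A5).

*Step 3: summation.* We use a discrete form of the variance bound for Skorokhod integrals (Nualart, 2006, § 1.3). The $\partial_j$ are commuting orthogonal projections, and $\partial_kT_k=T_k$. Hence $\langle T_k,T_j\rangle=\langle\partial_jT_k,\partial_kT_j\rangle$. For finitely many complex weights $w_k$, (A5) yields

$$
\Big\|\sum_kw_kT_k\Big\|_2^2\le\sum_{j,k}|w_k||w_j|\,\|\partial_jT_k\|_2\|\partial_kT_j\|_2\le\sum_k|w_k|^2\sum_j\|\partial_jT_k\|_2^2\le\frac C{m^2}\sum_k|w_k|^2 .
$$

Let $u=d\mathbb M/d\mathbb P$. Since $E(T_k)=0$, we have $\int T_k\,d\mathbb M=E\{T_k(u-1)\}$. Also $\|u-1\|_2^2\le1-m$, because $0\le u\le1$. By duality,

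$$
\sum_k\Big|\int T_k\,d\mathbb M\Big|^2\le C(1-m)/m^2 .
$$

The arguments of each $T_k$ were arbitrary, so $\sum e_k^2\le C(1-m)/m^4$. The lemma now follows from (A2). □

The next proof raises an operator close to the identity to a high power, a device familiar from the study of groups without small subgroups (Gleason, 1952).

LEMMA A4. *There is an absolute constant $c_0>0$ such that, for non-Normal $G$ and $\Delta_0=c_0\gamma(G)^2$, every reflection with $\Delta(R)\le\Delta_0$ satisfies $s(R)\le\Delta(R)/(2\Delta_0)$.*

*Proof.* By Lemma A3 we can choose $c_0$ so that, for all reflections $R'$,

$$
\Delta(R')\le\Delta_0\quad\text{implies}\quad s(R')\le1/12. \tag{A6}
$$

Write $s=s(R)$, and assume that $s>0$. Let $R_0$ be the compression of $R$ to $V^\perp$. Define a reflection $J$ by $J\phi_k=\mathrm{sgn}(r_k)\phi_k$ and by $J=\mathrm{sgn}(R_0)$ on $V^\perp$, with $\mathrm{sgn}(0)=1$. Then

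$$
\|(R-J)\Pi_V\|_{\rm HS}^2=\sum_k(2-2|r_k|)\le2s^2 .
$$

The operator $R_1=\Pi_VR\Pi_{V^\perp}$ has $\|R_1\|_{\rm HS}^2=\sum\|\Pi_{V^\perp}R\phi_k\|^2\le s^2$. On $V^\perp$ we have $(R_0-J)^2\le I-R_0^2=R_1^*R_1$. Altogether $\|R-J\|_{\rm HS}\le2s$.

The operator $O=RJ$ therefore satisfies $\|O-I\|\le2s$ and $\Delta(O)\le\Delta(R)$. Also $\|(O-I)\Pi_V\|_{\rm HS}\ge s$, since $s_k$ is the distance from $R\phi_k$ to the line through $\phi_k$.

Let $j=\lfloor1/(2s)\rfloor$, so that $j\ge1/(4s)$. We have $O^j-I=(\sum_{i=0}^{j-1}O^i)(O-I)$ and $\|\sum_{i=0}^{j-1}O^i-jI\|\le sj(j-1)\le j/2$. It follows that

$$
\|(O^j-I)\Pi_V\|_{\rm HS}\ge js/2\ge1/8 .
$$

Since $JOJ=O^{-1}$, the operator $R'=O^jJ$ is a reflection. Since $\|O^j-I\|\le2js\le1$, the numbers $\langle O^j\phi_k,\phi_k\rangle$ are nonnegative. Hence

$$
s(R')^2\ge\sum_k(1-\langle O^j\phi_k,\phi_k\rangle)=\tfrac12\|(O^j-I)\Pi_V\|_{\rm HS}^2\ge1/128>1/144 .
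$$

By (A6), $\Delta_0<\Delta(R')\le j\Delta(R)\le\Delta(R)/(2s)$. □

LEMMA A5. *Let $G$ be Normal with positive variance, and put $d_k=\inf_{j\ne k}|\tau_k/\tau_j-\tau_j/\tau_k|$. For every reflection with $m=1-\Delta(R)>0$, we have $\sum d_k^2s_k^2\le4/m^4$.*

*Proof.* Let $\Sigma=\sum\lambda_k\phi_k\otimes\phi_k$. The curves $X-X'$ and $R(X-X')$ are centred Gaussian, with covariances equal to the same multiple of $\Sigma$ and $R\Sigma R$. The Hellinger integral of their laws is at least $m$.

By the Feldman–Hájek theorem (Bogachev, 1998, Ch. 2 and 6), the two laws are equivalent and have the same Cameron–Martin space. Thus $RV=V$, and $A=\Sigma^{-1/2}R\Sigma^{1/2}$ is bounded on $V$, with $A^2=I$. The same theorem shows that $AA^*-I$ is Hilbert–Schmidt. If $a_i^2$ are the eigenvalues of $AA^*$, the Hellinger integral equals $\prod_i\{1+(a_i-a_i^{-1})^2/4\}^{-1/4}$. Hence $\sum(a_i-a_i^{-1})^2\le4/m^4$.

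Because $A^2=I$, we have $(A-A^*)(A-A^*)^*=AA^*+(AA^*)^{-1}-2I$. Taking traces,

$$
\sum_i(a_i-a_i^{-1})^2=\sum_{j,k}\langle R\phi_k,\phi_j\rangle^2(\tau_k/\tau_j-\tau_j/\tau_k)^2\ge\sum_kd_k^2s_k^2 .\qquad\square
$$

*Proof of Theorem 3.* For $\gamma_0,\beta_0>0$ and $0<\kappa_0<1$, let

$$
\mathcal S=\{G:\gamma(G)\ge\gamma_0,\ \beta(G)\ge\beta_0,\ \kappa(G)\le\kappa_0\},\qquad w=\nu(\mathcal S).
$$

Then $w\uparrow\theta$ as $\gamma_0,\beta_0\downarrow0$ and $\kappa_0\uparrow1$.

(i) Choose the constants so that $w>\delta$, and put $\eta=(w-\delta)/(w+\delta)$. Lemmas A1–A3 give

$$
L_\infty^2(\Phi,\Psi)\le C\gamma_0^{-2}\eta^{-16}+\log\eta/\log\kappa_0. \tag{A7}
$$

(ii) Add the nondegenerate Normal laws to $\mathcal S$. Its measure $w$ can then be made larger than any given $\delta<\theta_+$. If the $G$ supplied by Lemma A1 is not Normal, (A7) applies. If it is Normal, we use separation, which gives $k_0$ and $d_0>0$ such that $d_k\ge d_0$ for $k>k_0$. By Lemmas A2 and A5, (A7) then holds with its first term replaced by $k_0+4d_0^{-2}\eta^{-16}$.

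(iii) Fix $\mathcal S$ as first defined, with $w>0$. For $\delta<w$, Lemma A1 gives $G\in\mathcal S$ and $F$ with $\mathrm{TV}(P_G,Q_F)\le\delta'$, where $\delta'=2\delta/w$. Suppose that $\delta$ is so small that $4\delta'\le c_0\gamma_0^2$ and $\delta'<1-\kappa_0$. With $\eta=1-\delta'$, the last term in Lemma A2(ii) vanishes and $1-\eta^4\le4\delta'$. Lemma A4 gives

$$
L_\infty(\Phi,\Psi)\le2\delta'/(c_0\gamma_0^2).
$$

For the eigenvalues, put $b_k=|\langle\phi_k,\psi_{l(k)}\rangle|$ and $\omega_k^2=\lambda_k/\lambda'_{l(k)}$. Then $b_k^2\ge1-L_\infty^2>0$ for small $\delta$. Let $f$ and $f_F$ be the characteristic functions of $G$ and $F$. The squared moduli of the characteristic functionals of $P_G$ and $Q_F$ differ by at most $4\delta'$, and each is a product of factors that are at most one. Evaluating them along $\phi_j$ and along $\psi_{l(k)}$, and keeping one factor in each case, we find that for all $t$

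$$
f(t\omega_j/b_j)^2\le f_F(t)^2+4\delta'\le f(tb_k\omega_k)^2+8\delta' .
$$

Thus $f(xt)^2-f(t)^2\le8\delta'$, where $x=\omega_j/(b_jb_k\omega_k)$. If $x\le1$, integration against $e^{-t}$ over $(0,\infty)$ gives

$$
8\delta'\ge E\Big(\frac1{1+x^2D^2}-\frac1{1+D^2}\Big)\ge(1-x^2)\beta_0 .
$$

In all cases, therefore, $\omega_j^2/\omega_k^2\ge b_j^2b_k^2(1-8\delta'/\beta_0)$. Interchanging $j$ and $k$ and taking logarithms completes the proof. □

LEMMA A6. *Let $Q_n\in\mathcal M$ converge weakly to a law $Q$ that is not a point mass. Then $Q\in\mathcal M$. Along a subsequence, the eigenvalues of $Q_n$ converge to those of a representation of $Q$, and each component whose limiting eigenvalue is positive converges in norm to the corresponding component of $Q$.*

*Proof.* Let $Q_n$ be the law of $\mu_n+X_n$, where $X_n=\sum_l\sigma_{nl}Z_{nl}\psi_{nl}$ and $1=\sigma_{n1}\ge\sigma_{n2}\ge\cdots\ge0$. Take a compact set $A$ with $Q_n(A)>1/2$ for all $n$. By symmetry $A$ meets $2\mu_n-A$, so the $\mu_n$ lie in the compact set $(A+A)/2$. Hence the $X_n$ are tight. The score sequences are tight too, because they are exchangeable and $|Z_{n1}|\le\|X_n\|$.

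Pass to a subsequence along which $\mu_n\to\mu'$, $\sigma_{nl}\to\sigma_l$ for all $l$, and the scores converge in law to a symmetric exchangeable sequence $Z'$. Tightness of $\|X_n\|$ implies that $\sum\sigma_l^2Z_l'^2<\infty$ almost surely. In particular, $\sigma_qZ'_1\to0$ in probability as $q\to\infty$.

Given $\zeta>0$, choose a projection $\Pi$ of finite rank $r$ such that $\mathrm{pr}\{\|(I-\Pi)X_n\|>\zeta\}\le\zeta$ for all $n$. Put

$$
W_n=\sum_l\sigma_{nl}^2Z_{nl}^2\|(I-\Pi)\psi_{nl}\|^2 .
$$

Given the absolute values of the scores, $\|(I-\Pi)X_n\|^2$ has mean $W_n$ and second moment at most $3W_n^2$. By the Paley–Zygmund inequality, it is at least $W_n/2$ with conditional probability at least $1/12$. Therefore

$$
\mathrm{pr}(W_n>2\zeta^2)\le12\zeta. \tag{A8}
$$

The set $I_n=\{l:\|\Pi\psi_{nl}\|^2>1/2\}$ has at most $2r$ elements, and

$$
\sum_{l>q}\sigma_{nl}^2Z_{nl}^2\le2W_n+\sigma_{nq}^2\sum_{l\in I_n}Z_{nl}^2 .
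$$

By exchangeability, the last term tends to zero in probability when first $n\to\infty$ and then $q\to\infty$. Since $\zeta$ is arbitrary, (A8) shows that the left side does so too. In particular $Z'$ is not identically zero, for otherwise $Q$ would be a point mass.

If $\sigma_l>0$, there is thus a $c>0$ with $\mathrm{pr}(|\sigma_{nl}Z_{nl}|>c)>c$ for large $n$. For $12\zeta<c$, (A8) forces $\|(I-\Pi)\psi_{nl}\|\le2^{1/2}\zeta/c$ for those $n$. Hence $(\psi_{nl})_n$ is relatively compact. Along a diagonal subsequence, these components converge in norm to orthonormal vectors $\psi_l$. The partial sums converge in law and the tails are negligible, so $Q$ is the law of $\mu'+\sum\sigma_lZ'_l\psi_l$. □

*Proof of the attainment in Theorem 1, and of Theorem 2.* Let $P\in\mathcal N_\varepsilon(P_0)$, put $\delta=\varepsilon/(1-\varepsilon)$, and suppose that $\delta<\theta_+$.

Minkowski's inequality gives $E\{d(P_n,P)^4\}\le Cn^{-2}$, so $(\log n)d(P_n,P)\to0$ almost surely. We work on this event. Comparison with the true decomposition of $P$ shows that the attained value of (2) is at most $\varepsilon+o(1)$. Hence $\limsup\hat e_n\le\varepsilon$, and $(1-\hat e_n)\hat Q_n+\hat e_n\hat H_n\to P$ weakly.

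It follows that $(\hat Q_n)$ is tight and that every limit point $Q$ satisfies $(1-\varepsilon)Q\le P$. Then $(1-\varepsilon)(P_0\vee Q)\le P$, which gives $\mathrm{TV}(P_0,Q)\le\delta$.

By Lemma A2(i), $P_0$ gives mass at most $1-\theta_+$ to any finite-dimensional affine subspace. Since $\delta<\theta_+$, the law $Q$ is not concentrated on such a subspace. By Lemma A6 it is therefore of the form (1). Along a further subsequence, all the estimated components and eigenvalues converge to the components $\Psi$ and eigenvalues of a representation of $Q$. Along that subsequence, for every finite $q$,

$$
\limsup L_q^2(\Phi,\hat\Phi_n)\le L_\infty^2(\Phi,\Psi).
$$

Every subsequence has a further subsequence of this kind, so the bounds of Theorem 3 apply to $\limsup_nL_q^2(\Phi,\hat\Phi_n)$. Since $L_q^2\le q$, Fatou's lemma transfers them to $B^2(\varepsilon)$.

The condition $\delta<\theta$ is equivalent to $\varepsilon<\theta/(1+\theta)$, and similarly for $\theta_+$. Parts (i) and (ii) of Theorem 3 thus give the attainment and the last assertion of Theorem 1. Part (iii) gives Theorem 2(i). For small $\varepsilon$ we also have $L_\infty^2(\Phi,\Psi)<1/2$, so $l_n(k)=l(k)$ eventually along each subsequence above. Theorem 2(ii) then follows from Theorem 3(iii). □

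*Proof of the optimality in Theorem 1.* We use the two-point argument of Huber (1964) and He & Simpson (1993). Obtain $\Phi'$ from $\Phi$ by rotating $N\le\infty$ disjoint pairs of components through an angle $\alpha\le\pi/4$. Let $P'_0$ be model (1) with $\Phi'$ in place of $\Phi$.

A rotated component and its original cannot both be at an angle less than $\alpha/2$ from axes of the same orthonormal system. If the two axes were equal, the components would be less than $\alpha$ apart. If they were distinct, the axes would be less than $2\alpha\le\pi/2$ apart. Each pair therefore contributes at least $\sin^2(\alpha/2)$ to $L_q^2(\Phi,\hat\Phi_n)+L_q^2(\Phi',\hat\Phi_n)$, once $q$ exceeds its indices.

If $\mathrm{TV}(P_0,P'_0)\le\varepsilon/(1-\varepsilon)$, then $(1-\varepsilon)(P_0\vee P'_0)$ has mass at most one, so some $P$ belongs to both neighbourhoods. Every estimator then satisfies

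$$
2B^2(\varepsilon)\ge N\sin^2(\alpha/2). \tag{A9}
$$

Take $N=\infty$ and $\alpha=\pi/4$. The two models share an atom of mass $1-\theta_+$ at $\mu$, so $\mathrm{TV}(P_0,P_0')\le\theta_+$. Hence $\varepsilon^*\le\theta_+/(1+\theta_+)$ in all cases.

Now let the eigenvalues be crowded. Given $\zeta>0$, choose disjoint pairs $(k_i,k_i+1)$ with $\prod_i\tau_{k_i+1}/\tau_{k_i}\ge1-\zeta$. A centred bivariate Normal density with principal standard deviations $a\ge b$ dominates $b/a$ times the isotropic Normal density with standard deviation $b$, whatever its orientation. Thus, for every Normal $G$, both $P_G$ and $P_G'$ dominate $1-\zeta$ times the law obtained by replacing each $\tau_{k_i}$ with $\tau_{k_i+1}$. Consequently

$$
\mathrm{TV}(P_0,P'_0)\le1-(1-\theta)(1-\zeta).
$$

Letting $\zeta\to0$ and using (A9), we obtain $B(\varepsilon)=\infty$ for all $\varepsilon>\theta/(1+\theta)$. □

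*Proof of Proposition 1.* By sign symmetry, the spatial sign covariance operator of $P_0$ is $\sum\tilde\lambda_k\phi_k\otimes\phi_k$, with $\tilde\lambda_k\ge0$ and $\sum\tilde\lambda_k\le1$. Choose disjoint pairs $(k_i,k_i+1)$, $i\ge1$, with $\tilde\lambda_{k_i}+\tilde\lambda_{k_i+1}\le4^{-i}$. Put $u_i=2^{-1/2}(\phi_{k_i}+\phi_{k_i+1})$, and let $H$ give mass $2^{-i-1}$ to each of $\mu\pm u_i$.

The law $P=(1-\varepsilon)P_0+\varepsilon H$ is symmetric about $\mu$ and is not concentrated on a line, so its median is $\mu$ (Kemperman, 1987). Its sign covariance operator leaves the plane of the $i$th pair invariant and equals $\varepsilon2^{-i}\{u_i\otimes u_i+o(1)\}$ there, as $i\to\infty$. The largest squared norm of a projection of $\phi_{k_i}$ on an eigenspace therefore tends to $1/2$, and $L_\infty(\Phi,\Psi)=\infty$. □

*Proof of Proposition 2.* Let $g$ be the density of the scores and $p$ that of $(\tau_1Z_1,\tau_2Z_2)$. Rotating the first two components through $\alpha$ changes the law, in total variation, by at most

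$$
\frac\alpha2\int\Big|x_1\frac{\partial p}{\partial x_2}-x_2\frac{\partial p}{\partial x_1}\Big|\,dx\le\frac\alpha2\Big(\frac{\tau_1}{\tau_2}+\frac{\tau_2}{\tau_1}\Big)E|Z_1|\int|g'| .
$$

Choose $\alpha$ so that the right side equals $\varepsilon$, and apply (A9) with $N=1$. □
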